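# Branching Dependent Rounding: Makespan Below $2T$ on Unrelated Machines When Half-Length Jobs Can Be Kept Apart

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend dependent rounding to a setting in which each variable that is rounded up creates further variables to round, and apply it to unrelated parallel machines. Given a target $T$, call a schedule *$\gamma$-separated* if its makespan is at most $T$ and no machine runs two jobs longer than $(1/2-\gamma)T$. For instances that have such a schedule, with $\gamma>0$ an arbitrarily small constant, we obtain:

- for every fixed $\epsilon$, a polynomial-time algorithm that schedules each job with probability at least $1-\epsilon$ and always has makespan at most $(2-\Omega(1/\log^6(1/\epsilon)))\,T$;
- a quasi-polynomial-time algorithm that schedules all jobs with makespan $(2-\Omega(1/\log^6 n))\,T$.

The hypothesis holds, for example, if $T$ is at least the optimal makespan and no processing time lies in $((1/2-\gamma)T,\,T/2]$. We do not remove the hypothesis.

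## 1. Introduction

We are given a set $J$ of jobs and a set $I$ of $m$ machines, where job $j$ takes time $p_{ij}$ on machine $i$. Let $n=|I|+|J|$. If makespan $T$ is achievable, Lenstra, Shmoys and Tardos [9] find a schedule of makespan $2T$. Shchepin and Vakhania [10] improved this to $(2-1/m)T$, and even the configuration LP has integrality gap 2 [13].

Gandhi, Khuller, Parthasarathy and Srinivasan [7] proposed a per-user version of the question. The makespan must always be at most $(2-\delta)T$, and each job must be scheduled with probability at least $1-\epsilon$. They obtained a constant $\delta$ for $\epsilon$ slightly above $1/e$.

Rounding their LP cannot make $\epsilon$ smaller than $\Omega(\delta^2)$. Give each machine private small jobs of total length $(1-1/m)T$, and add one job of length $T$ that can run anywhere. The LP is feasible, but for $\delta=2/m$ the machine that takes the long job must reject volume $T/m$.

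We show that a stronger relaxation, rounded along a tree, makes $\epsilon$ exponentially small in a power of $1/\delta$. The results assume that a $\gamma$-separated schedule exists.

**(a) Fair scheduling.** Each job can be scheduled with probability at least $1-\epsilon$ with $\delta=\Omega(\gamma^{28}/\log^6(1/\epsilon))$. The running time is polynomial for fixed $\gamma$ and $\epsilon$ (Theorem 3.7).

**(b) Scheduling every job.** Taking $\epsilon=1/(2n)$ gives a complete schedule of makespan $(2-\Omega(\gamma^{28}/\log^6 n))T$, in quasi-polynomial time for fixed $\gamma$ (Corollary 3.8).

The closest result we know is for instances with only two distinct processing times. Bamas, Lindermayr, Megow, Rohwedder and Schlöter [1] showed that ratio $2-1/\alpha$ for those instances is equivalent to ratio $\alpha$ for the two-value Santa Claus problem. For the latter, Chakrabarty, Chuzhoy and Khanna [5] achieve polylogarithmic $\alpha$ in quasi-polynomial time. We obtain a guarantee of the same form with arbitrarily many machine-dependent processing times. Constants below 2 are known for special cases of a different kind, such as graph balancing [6] and estimating the makespan under restricted assignment [12].

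**(c) What is not covered.** We do not handle instances in which some machine must be filled by two jobs of length almost exactly $T/2$. Section 3.6 explains the obstacle.

The idea is as follows. Rounding comes close to $2T$ only on a machine that may receive a job of length close to $T$. Such a machine is safe if it first gives up a little fractional load. The displaced jobs go elsewhere, some become long there, and the repair continues. We place long jobs only in pieces of a fixed size $\eta$. In a genuine schedule, a piece displaces load almost $\eta T$. Just under half of this pays for the piece, and just under half pays for the machine's rounding error. The rest is our gain, and it also makes the repairs die out.

Several ingredients are borrowed. LPs indexed by paths and rounded from the root come from [3, 5]. Slots come from [11], the forest structure of basic solutions from [2, 9], and the use of failed rounding as a cutting plane from [4]. Our pairing step is the weighted dependent rounding of [7, Section 5]. The new parts are the base and reserve of Section 3.2 and the repair LP of Section 3.3, which let load pass through machines with unrelated job sizes.

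## 2. The Branching Rounding Scheme

We use the following theorem of [7]. Values $x_e\in[0,1]$ on the edges of a bipartite graph can be rounded in polynomial time to $X_e\in\{0,1\}$ so that:

- $\mathbb E X_e=x_e$;
- every degree becomes its floor or its ceiling;
- $\mathbb E\prod_{e\in S}X_e\le\prod_{e\in S}x_e$ for every set $S$ of edges at one vertex.

### 2.1. Rounding with slots

Let $*$ be an extra vertex on the machine side. Write $\lceil s\rceil_\mu=\mu\lceil s/\mu\rceil$.

**Lemma 2.1** *Let $z\ge0$ be a vector on $(I\cup\{*\})\times J$, and let $\mu>0$. We can sample $Z\ge0$, with entries in $\mu\mathbb Z$ and support inside that of $z$, such that:*

1. *$Z_e\ge z_e-\mu$. Each job's total is rounded to an adjacent multiple of $\mu$ and keeps its expectation.*
2. *$\sum_{j:p_{ij}>\theta}Z_{ij}\le\big\lceil\sum_{j:p_{ij}>\theta}z_{ij}\big\rceil_\mu$ for all $i\in I$ and $\theta\ge0$.*
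3. *$Z_{*j}/\mu=\lfloor z_{*j}/\mu\rfloor+B_j$ with $B_j\in\{0,1\}$, $\mathbb EZ_{*j}=z_{*j}$, and $\mathbb E\prod_{j\in S}B_j\le\prod_{j\in S}\mathbb EB_j$ for all $S$.*

**Proof:** Keep the integer parts of $z/\mu$. At each machine, pour the fractional parts into slots of capacity one, in order of nonincreasing $p_{ij}$. Do not split $*$. Apply dependent rounding to the resulting bipartite graph. Items 1 and 3 are immediate. For item 2, a prefix of total fractional mass $F$ meets only $\lceil F\rceil$ slots, and each slot receives at most one unit. ∎

Integrating item 2 over the threshold gives
$$\sum_j\min(p_{ij},\theta)Z_{ij}\le\sum_j\min(p_{ij},\theta)z_{ij}+\theta\mu. \tag{1}$$

### 2.2. Tokens on a tree

We are given a piece size $\eta>0$ and a tree of depth at most $D$ with root $\emptyset$. Each node $v$ has a value $q_v$, where $q_\emptyset=1$ and $q_{v'}\le q_v$ for each child $v'$ of $v$. Nodes of value zero are deleted.

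Some children of the root are *seeded*, and these are partitioned into groups. Every other non-root node has an *owner* and a positive *weight*. A *token* sits at a node and has a value $\pi\in(0,1]$. It is *full* if $\pi=1$.

**Start.** Each unseeded child $v$ of the root gets $\lceil q_v/\eta\rceil$ tokens of total value $q_v/\eta$. Group $k$ gets $\lfloor\nu_k\rfloor+B_k$ full tokens, where $\nu_k$ is the sum of $q_v/\eta$ over the group. This number has mean $\nu_k$, and the $B_k$ are as in Lemma 2.1(3). Each of these tokens is placed independently at a node of its group, with probability proportional to $q_v$.

We then repeat the following steps while one applies, giving priority to the first.

**Execution.** Delete a full token, say at $v$. Create a token of value $q_{v'}/q_v$ at each child $v'$.

**Pairing.** Take two tokens with the same owner, with values $\pi,\pi'$ and weights $w,w'$. Move to one of the two endpoints of the segment $\{(\pi+s/w,\ \pi'-s/w')\}\cap[0,1]^2$, with probabilities such that $\mathbb Es=0$. Delete any token of value zero.

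The number of steps is polynomial in $1/\eta$ and the size of the tree. For a function $R\ge0$ on the nodes, put
$$\bar R=\sum_vR(v),\qquad \hat R=R(\emptyset)+\sum_{\text{executions, at nodes }v}\frac{\eta}{q_v}R(v).$$
Call $R$ *$g$-bounded* if, for every non-root $v$, the sum of $R$ over the subtree of $v$ is at most $gq_v$. The scheme has three properties.

**(Q1): Marginals.** Node $v$ is executed at most $q_v/\eta$ times in expectation.

**(Q2): One leftover.** Pairing preserves each owner's weighted token sum. At the end, each owner has at most one token.

**(Q3): Upper tails.** Let $R$ be $g$-bounded, let $R'\ge0$ be arbitrary, let $0<\beta\le1$, and put $\kappa=\beta/(4gD\eta)$. Then
$$\mathbb E\,e^{\kappa\hat R}\le e^{\kappa(1+\beta)\bar R},\qquad \mathbb E\big[\hat R'e^{\kappa\hat R}\big]\le2\bar R'\,e^{\kappa(1+\beta)\bar R}.$$

Property (Q2) is immediate. Property (Q1) follows by induction on depth, because pairing preserves expected token values.

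**Proof of (Q3):** We treat both bounds at once, using expressions $s+\xi s'$ with $\xi^2=0$. These are compared coefficientwise, and $\exp(s+\xi s')=e^s(1+\xi s')$. For $X\ge0$ we have $1+X\le\exp X$. Define $X_v\ge0$ from the leaves upward by
$$1+X_v=\exp\Big(\frac{\eta(\kappa R(v)+\xi R'(v))}{q_v}+\sum_{v'\text{ child of }v}\frac{q_{v'}}{q_v}X_{v'}\Big).$$
Using the current values of $\hat R$ and $\hat R'$, let
$$\Phi=\exp(\kappa\hat R+\xi\hat R')\prod_{\text{tokens }(v,\pi)}(1+\pi X_v).$$
An execution does not increase $\Phi$, by the definition of $X_v$. A pairing preserves $\mathbb E\pi$ and $\mathbb E\pi'$ and does not increase $\mathbb E\pi\pi'$, so it does not increase $\mathbb E\Phi$.

At the start, a token of group $k$ contributes $1+Y_k$ in expectation, where $Y_k$ is the $q$-weighted average of $X_v$ over the group. Expanding the product gives $\mathbb E\prod_k(1+B_kY_k)\le\prod_k(1+\mathbb E[B_k]Y_k)$. Hence, at all times,
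$$\mathbb E\Phi\le\exp\Big(\kappa R(\emptyset)+\xi R'(\emptyset)+\sum_{v\text{ child of }\emptyset}\frac{q_v}{\eta}X_v\Big). \tag{2}$$

Write $X_v=F_v+\xi G_v$ and $\alpha=\beta/(2D)$. Then $(1+\alpha)^D\le e^{\alpha D}\le1+\beta\le2$. Let $\Sigma_v$ and $\Sigma'_v$ be the subtree sums of $R$ and $R'$, divided by $q_v$. We claim that a node of height $k$, where leaves have height 1, satisfies
$$F_v\le(1+\alpha)^k\kappa\eta\Sigma_v,\qquad G_v\le e^{\alpha k}\eta\Sigma'_v.$$
By induction, the constant term $s$ of the exponent defining $X_v$ is at most $(1+\alpha)^{k-1}\kappa\eta\Sigma_v\le2\kappa\eta g=\alpha$. So $e^s-1\le(1+\alpha)s$ and $e^s\le e^\alpha$, which proves both claims.

Substituting in (2) gives $\mathbb E\Phi\le e^{\kappa(1+\beta)\bar R}(1+2\xi\bar R')$. Finally, $\Phi\ge e^{\kappa\hat R}(1+\xi\hat R')$. ∎

## 3. Scheduling on Unrelated Parallel Machines

### 3.1. Parameters and machine types

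Scale so that $T=1$. The *edges* are the pairs $(i,j)$ with $p_{ij}\le1$. Jobs with a zero processing time can be assigned at once, so assume $p_{ij}>0$. Decreasing $\gamma$ weakens the hypothesis, so assume that $1/\gamma\ge4$ is an integer. Let $\epsilon\le1/2$.

For a sufficiently large absolute constant $C$ that is a multiple of 2000, set
$$D=1+\Big\lceil\frac4\gamma\ln\frac4\epsilon\Big\rceil,\quad g=\frac4\gamma,\quad c=\frac{\gamma^2}{2000},\quad \lambda=\frac{\gamma^7}{CD^2},$$
$$\eta=\lambda^3,\quad L=2\lambda^2,\quad \ell=\frac{\gamma\lambda^2}{24},\quad \mu=\lambda\ell=\frac{\gamma\eta}{24},$$
$$a=\frac{1-\gamma}2,\quad \rho=1-\frac\gamma2,\quad t=1-c+\frac\lambda2,\quad \omega=\frac{(c+2\lambda)\eta}{\mu}.$$
The numbers $1/L$, $L/\ell$ and $c/\mu$ are integers. Also $\lambda\le\gamma c/120$, $\omega\le\gamma/8$ and $1/2\le t\le1$. We will achieve $\delta=\mu$.

Every $\gamma$-separated schedule, viewed as a 0/1 vector, satisfies
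$$x\ge0,\qquad\sum_ix_{ij}=1,\qquad\sum_jp_{ij}x_{ij}\le1,\qquad\sum_{j:\,p_{ij}>1/2-\gamma}x_{ij}\le1. \tag{3}$$
Fix any $x$ satisfying (3). The following definitions depend on $x$.

Machine $i$ is *soft* if $\sum_{j:p_{ij}>a}x_{ij}\le\gamma/100$. Let $\theta_i=a$ for soft machines and $\theta_i=1/2-\gamma$ for the others. For a vector $y$, define
$$N_i(y)=\sum_{j:p_{ij}>\theta_i}y_{ij},\qquad V_i(y)=\sum_{j:p_{ij}\le\theta_i}p_{ij}y_{ij},\qquad M_i(y)=V_i(y)+\theta_iN_i(y).$$
Thus $M_i$ is the load with all lengths capped at $\theta_i$. A machine that is not soft satisfies
$$M_i(x)\le1-\frac\gamma2\cdot\frac\gamma{100}=1-10c. \tag{4}$$
Such a machine is *firm* if $N_i(x)>1-3c$, and *free* otherwise.

An edge of a soft machine is *big* if $p_{ij}>1-\gamma/4$. There are two kinds of *tight* edges:

- the non-big edges of soft machines, with weight $w_{ij}=\min(p_{ij},a)$;
- the edges of firm machines with $p_{ij}>\theta_i$, with weight $w_{ij}=1$.

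Let $W_i(y)$ be the sum of $w_{ij}y_{ij}$ over the tight edges of $i$. Note that $W_i(x)\le1$.

### 3.2. A base and a reserve

We construct two vectors. The *base* $b$ says which jobs a machine gives up when others arrive. The *reserve* $z$ is a small multiple of a fractional schedule, which will absorb random fluctuations.

**Lemma 3.1** *Let $f$ be a maximum flow in a network whose finite capacities are multiples of $\nu$. There is a circulation $K$, of absolute value less than $\nu$ on every arc, such that $f+K$ is a maximum flow, $K$ vanishes on the sink arcs, and $f+K$ is a multiple of $\nu$ on each source arc. The same holds with source and sink exchanged.*

**Proof:** The value of $f$ is a multiple of $\nu$. By flow integrality, we can round each arc to an adjacent multiple of $\nu$ and get a flow $f'$ of the same value. Decompose $f'-f$ conformally into simple cycles of the residual graph of $f$. No cycle contains both the source and the sink, since $f$ is maximum. Let $K$ be the sum of the cycles through the source, or through the sink for the second statement. ∎

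**Lemma 3.2** *In deterministic polynomial time we can compute $x',b,z\ge0$ with the following properties, where $s_j=1-\sum_ib_{ij}$ and $u_i=\max(0,1-W_i(b))$.*

- **(B1)** *$N_i(x')=N_i(x)$ and $V_i(x')=V_i(x)$. Also $(c-3\lambda)x'\le z\le(c+3\lambda)x'$, and $z_e=(c+2\lambda)x_e$ on big edges.*
- **(B2)** *$b$ is supported on tight edges with $x'_e>\ell$, and $b\le(49/\gamma)x'$.*
- **(B3)** *For each job, $\sum_iz_{ij}\ge c$, and $s_j$ is a nonnegative multiple of $L$.*
- **(B4)** *For firm $i$, $W_i(b)\le1$, $u_i$ is a multiple of $\ell$, and $W_i(z)\le c-\lambda u_i$.*
- **(B5)** *For soft $i$, $W_i(z)\le c-\lambda u_i+5\mu$.*

**Proof:** *Step 1: a basic solution.* Divide the tight edges of each soft machine into two *ports*, according to whether $p_{ij}\le a$. The tight edges of a firm machine form one port.

Keep $x'=x$ on non-tight edges. On tight edges, let $x'$ be a vertex of the polytope of nonnegative vectors with the same job sums and the same weighted port sums as $x$. This preserves $N_i$, $V_i$ and $W_i$.

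In the support graph on jobs and ports, each component has at most as many edges as vertices. Orient this graph so that every vertex has at most one incoming edge.

*Step 2: making room.* For $s\in[0,1]$ define
$$\phi(s)=\min(s,\,1-s,\,\ell),\qquad\psi(s)=\min\Big(1,\ \frac{\max(0,s-\ell)}{1-2\ell}\Big).$$
Write $\phi_e=\phi(x'_e)$ and $\psi_e=\psi(x'_e)$. We use three facts.

- Since $\phi$ is subadditive and $\phi(s)=\phi(1-s)$, among numbers summing to one, no $\phi$-value exceeds the sum of the others.
- $s-\phi(s)\le\psi(s)\le2s$.
- If some numbers sum to at most one, so do their $\psi$-values.

On non-tight edges let $z^0=(c+2\lambda)x$. On tight edges let $z^0_e=cx'_e\pm2\lambda\phi_e$, with the plus sign when $e$ is directed from a job to a port. By the first fact, every job has total at least $c$ in $z^0$.

Let $i$ be firm, and put $d=1-W_i(x')$. Since $c\ge2\lambda$,
$$W_i(z^0)\le c-2\lambda\Big(d+\sum_{e\text{ outgoing}}\phi_e-\sum_{e\text{ incoming}}\phi_e\Big).$$
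The bracket is nonnegative by the first fact. If some tight edge of $i$ has $x'_e>1-\ell$, then $W_i(\psi)=1$. Otherwise the bracket is at least $d+\sum_e\phi_e-2\ell=(1-2\ell)(1-W_i(\psi))$. In both cases,
$$W_i(z^0)\le c-\lambda(1-W_i(\psi)). \tag{5}$$

A soft machine has at most two incoming edges, each of weight at most $1/2$. With $d$ as before, the second fact gives
$$W_i(z^0)\le c-2\lambda\Big(d+\sum_ew_e\phi_e\Big)+4\mu\le c-\lambda\max(0,1-W_i(\psi))+4\mu. \tag{6}$$

*Step 3: the two lattices.* Build a network with the following arcs:

- an arc of capacity 1 from the source to each job;
- an arc of capacity 1 from each firm machine to the sink;
- for each tight edge $(i,j)$ with $x'_{ij}>\ell$, an arc of capacity $\lceil2x'_{ij}\rceil_L$, leading from $j$ to $i$ if $i$ is firm and from $j$ to the sink if $i$ is soft.

The vector $\psi$ defines a feasible flow. Augment it along simple paths to a maximum flow, which decreases no sink arc. Apply Lemma 3.1 with $\nu=L$. We get a maximum flow $f$ whose job totals are multiples of $L$ and which has $W_i(f)\ge W_i(\psi)$ for all $i$.

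Next, sort the arcs of each soft machine by nonincreasing weight, and let them enter consecutive vertices of an uncapacitated path to the sink. The arcs of this path carry the prefix sums, and $f$ is still maximum. Apply the second form of Lemma 3.1 with $\nu=\ell$ to get $K$, and set
$$b=f+K,\qquad z=z^0+\lambda K.$$

The circulation $K$ has zero total at every job, which gives (B3). Since $|K_e|\le x'_e$ and $\phi_e\le x'_e$, we get (B1). On its support $b_e\le2x'_e+L\le(2+48/\gamma)x'_e$, which gives (B2).

For firm $i$, $W_i(b)$ is the flow on a sink arc, so it is a multiple of $\ell$ and at most 1. By (5),
$$W_i(z)\le c-\lambda(1-W_i(f))+\lambda W_i(K)=c-\lambda u_i.$$
For soft $i$, all prefix sums of $K$ have absolute value less than $\ell$, so $|W_i(K)|\le\ell/2$ by summation by parts. Together with (6), this gives (B5). ∎

### 3.3. LP formulation

A *source* is an edge $o$ of a soft machine with $b_o>0$, a job $j$ with $s_j>0$, or the symbol $*$. A *label* is a pair $(o,e)$, where $o$ is a source and $e$ is a big edge.

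The nodes of our tree are the sequences of at most $D$ labels in which only the first label may have a job or $*$ as its source. The source and the big edge of a node are those of its last label. Informally, node $v$ takes mass from its source, puts mass on its big edge, and makes room there.

Node $v$ *supplies* job $j$ if its source is $j$, or if its source is $*$ and its big edge belongs to $j$. Let $w_i(v)=w_o$ if the source $o$ of $v$ is an edge of machine $i$, and $w_i(v)=0$ otherwise.

The variables, all nonnegative, are a vector $\tilde x$ and, for each node $v$:

- a value $q_v$, with $q_\emptyset=1$ and $q_{v'}\le q_v$ for each child $v'$;
- a vector $A^v$ of additions;
- a vector $S^v$ of subtractions, supported within the support of $b$;
- a number $h^v_i$ for each soft or firm machine.

We treat three kinds of node as follows.

- At the root, $A^\emptyset$ vanishes on big edges. Put $r^\emptyset_i=t\max(0,W_i(b)-1)$.
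- At depths $1,\dots,D-1$, $A^v$ equals $q_v$ on the big edge of $v$ and vanishes on other big edges. Put $r^v_i=\rho q_v$ for the machine of that edge, and $r^v_i=0$ elsewhere.
- At depth $D$, we fix $A^v=0$ and $h^v=r^v=0$, and $S^v$ equals $q_v$ on the source edge and zero elsewhere. These nodes discard mass.

The *resources* are the functions of $v$ given by $S^v_e$, $h^v_i$, $N_i(A^v)$ and $V_i(A^v)$. The program $\mathrm{LP}(x)$ has the following constraints.

**(L1): Jobs.** For $v$ of depth $1,\dots,D-1$, the sum $\sum_i(A^v-S^v)_{ij}$ equals $q_v$ if $v$ supplies $j$, and zero otherwise. At the root,
$$\sum_i(A^\emptyset-S^\emptyset)_{ij}+\sum_{v\text{ with source }j}q_v=ts_j.$$

**(L2): Machines.** For every node $v$ and every soft or firm $i$,
$$W_i(A^v-S^v)+w_i(v)q_v-\sum_{v'\text{ child of }v}w_i(v')q_{v'}+r^v_i\le u_ih^v_i.$$

**(L3): Top and bottom.** $q_{(*,e)}=\omega\tilde x_e$ for each big edge $e$. For each job $j$, the depth-$D$ nodes whose source is an edge of $j$ have total value at most $\epsilon/2$.

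**(L4): Totals.** $\sum_vS^v\le tb$ and $\sum_vh^v_i\le t$. Also $\sum_vA^v_e\le\tilde x_e$ on non-big edges, and $\sum_vA^v_e\le2\tilde x_e$ on big edges.

**(L5): Subtrees.** Every resource is $g$-bounded.

**Lemma 3.3** *For every $x$ satisfying (3) and every $\gamma$-separated schedule $\sigma$, $\mathrm{LP}(x)$ has a solution with $\tilde x=\sigma$.*

**Proof:** We have $W_i(\sigma),N_i(\sigma),V_i(\sigma)\le1$. A machine has at most one big edge in $\sigma$. If it has one, then $1-W_i(\sigma)\ge\rho_0$, where $\rho_0=1-\gamma/4$. Note that $\rho\le\rho_0^2$.

*Waves.* Put $\bar b_{ij}=b_{ij}/\max(1,W_i(b))$, so that $W_i(\bar b)=1-u_i$. Given inputs $\iota_j,r_i\ge0$, their *wave* is the least nonnegative solution of
$$f_j=\iota_j+\sum_i\bar b_{ij}h_i,\qquad h_i=r_i+\sum_{j:\ \sigma(j)=i,\ (i,j)\text{ tight}}w_{ij}f_j.$$
It is the limit of iteration from zero, and it is linear in the inputs. Induction on the iteration shows that
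$$\iota_j\le\tau\Big(1-\sum_i\bar b_{ij}\Big)\ \ \forall j,\quad r_i\le\tau(1-W_i(\sigma))\ \ \forall i\quad\Longrightarrow\quad f,h\le\tau. \tag{7}$$
The wave adds $f_j$ on $(\sigma(j),j)$ and subtracts $\bar b_{ij}h_i$ on $(i,j)$. It changes the total of job $j$ by $\iota_j$, and it changes $W_i$ by $u_ih_i-r_i$.

The root's wave has inputs $\iota_j=t(1-\sum_i\bar b_{ij})$ and $r=0$, and we let it subtract $t(b-\bar b)$ as well. It then changes the total of job $j$ by $ts_j$ and changes $W_i$ by $u_ih_i-r^\emptyset_i$. The wave of any other node $v$ of depth less than $D$ has inputs $\iota=0$ and $r=r^v$. In each case $h^v$ is the wave's vector $h$.

*Children.* We work downward from the root. The node $(*,e)$ gets value $\omega\sigma_e$ and adds this amount on $e$.

For the other children of $v$, regard the wave of $v$ as an ordinary flow on jobs and firm machines. Flow enters at job $j$ from the subtractions on its soft edges and, at the root, from the supply $ts_j$. It passes from $j$ to $\sigma(j)$ if that edge is a tight edge of a firm machine, and otherwise it ends at $j$. A firm machine receives $h_i$, passes on $\bar b_{ij}h_i$ to each job $j$, and keeps the rest.

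Decompose this flow into simple paths and cycles. For a big edge $e$ of $\sigma$, the child with label $(o,e)$ gets as its value the amount on the paths from $o$ to the job of $e$. Transfer the additions and subtractions of these paths from $v$ to the child, including the addition on $e$ and, if $o$ is an edge, the subtraction on $o$.

Thus $(A^v,S^v)$ consists of the paths that $v$ received and what remains of its wave. At depth $D$ we keep only the subtraction on the source. A path changes no job total, except that it supplies its source if that is a job. It changes no $W_i$, except through its source edge. So (L1) and (L2) hold.

*Bounds.* By (7) and $\rho\le\rho_0^2$, we have the following contraction.

> If a set of non-root nodes has total value at most $Q$ on each big edge, then the sum of their waves has $f,h\le\rho_0Q$. Hence their children have total value at most $\rho_0Q$ on each big edge.

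The root's wave is at most $t$, so depth 1 has total value at most $t+\omega\le2$ on each big edge. These bounds give $q_{v'}\le q_v$. They also show that the waves of depth $D-1$ subtract at most $2\rho_0^{D-1}\le\epsilon/2$ from each job, which gives (L3).

The paths received by $v$ contribute at most $q_v$ to each resource, because they are simple. The waves of $v$ and its descendants contribute at most $q_v(\rho_0+\rho_0^2+\cdots)$. The sum is $q_v/(1-\rho_0)=gq_v$, which gives (L5).

Finally, suppose that depths $1,\dots,d$ together have value at most $t+\omega$ on each big edge. Since $\rho(t+\omega)\le\rho_0t$, (7) shows that their waves and the root's wave together satisfy $f,h\le t$. So depths $1,\dots,d+1$ also have value at most $t+\omega$ on each big edge. By induction, the sum of all waves has $f,h\le t$, and (L4) follows. ∎

**Lemma 3.4** *In time polynomial in the input size and $n^D$, we can either conclude that no $\gamma$-separated schedule exists, or find $x$ satisfying (3) and a solution of $\mathrm{LP}(x)$ with $\tilde x=x$.*

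**Proof:** Let $P$ be the convex hull of the $\gamma$-separated schedules. Given $x$, test (3), and then test $\mathrm{LP}(x)$ with $\tilde x=x$. If the second test fails, Farkas' lemma gives an inequality in $\tilde x$ that is valid for $\mathrm{LP}(x)$ and violated by $x$. By Lemma 3.3 it is valid for $P$. So each failed test separates $x$ from $P$, and every point of $P$ passes.

Given a separation oracle for a 0/1 polytope, the ellipsoid method finds a point of it or proves it empty in oracle-polynomial time [8]. Run this method, and stop as soon as a point passes. ∎

### 3.4. Algorithm

1. Apply Lemma 3.4. Fix $x$, $b$, $z$ and the LP solution.

2. In $z$, replace the big edges of each job $j$ by one edge $(*,j)$ of the same total value. Apply Lemma 2.1 with spacing $\mu$ to get $Z$.

3. Set $y=Z+(1-c)b+A^\emptyset-S^\emptyset$, omitting the edges at $*$.

4. Run the scheme of Section 2.2. Each execution of $v$ adds $(\eta/q_v)(A^v-S^v)$ to $y$.
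   - A node whose source is an edge $o$ is owned by the machine of $o$ and has weight $w_o$.
   - A node whose source is a job is owned by that job and has weight 1.
   - The nodes $(*,e)$ with $e$ at job $j$ form a seeded group, which gets $Z_{*j}/\mu$ tokens. This number has the required mean, by (B1), (L3) and the choice of $\omega$.

5. Write $y=y^+-y^-$ for the positive and negative parts. Call machine $i$ *bad* if any of the following holds:
   - one of the resources $h_i$, $N_i(A)$, $V_i(A)$ has $\hat R>\bar R+\lambda/2$;
   - $i$ is firm and $W_i(y^-)>0$;
   - $i$ is soft and $W_i(y^-)>\mu$.

   Let $y^*=\min(y^+,Z)$ on bad machines, and $y^*=y^+$ on the others.

6. Scale down each job whose total in $y^*$ exceeds 1. Apply Lemma 2.1 with spacing 1, and output the resulting assignment.

### 3.5. Analysis

Let $\hat A_e$ and $\hat S_e$ be the total additions and subtractions on edge $e$, including the root's. Then
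$$y=Z+(1-c)b+\hat A-\hat S,\qquad\text{so}\qquad y^+\le Z+b+\hat A. \tag{8}$$

**Lemma 3.5** *The makespan is at most $2-\mu$ with probability 1.*

**Proof:** Suppose that $N_i(y^*)\le1$ and that every job in the support of $y^*$ at $i$ has length at most $P$, where $P\ge\theta_i$. By Lemma 2.1(2), Step 6 gives $i$ at most one job longer than $\theta_i$. By (1), its load is then at most
$$(M_i(y^*)+\theta_i)+(P-\theta_i)=M_i(y^*)+P. \tag{9}$$

*Bad machines.* By (B1), Lemma 2.1 and (1), we have $N_i(Z),M_i(Z)\le c+3\lambda+\mu\le2c$. So (9) bounds the load of a bad machine by $1+2c$. From now on $i$ is not bad.

*An invariant.* Let $i$ be soft or firm. Let $k_i$ count the executions at depth less than $D$ whose big edge lies on $i$. The big edges of $i$ then carry total mass $\eta k_i$. Consider
$$W_i(y)-\eta\sum_{\text{tokens }(v,\pi)}w_i(v)\pi+\rho\eta k_i-u_i\hat h_i.$$
Pairing preserves this quantity, and by (L2) an execution does not increase it. By (L2) at the root, it starts at no more than
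$$W_i(Z)+(1-c)W_i(b)-r^\emptyset_i\le W_i(Z)+(1-c)(1-u_i).$$
At the end, $\hat h_i\le t+\lambda/2=1-c+\lambda$. Therefore
$$W_i(y)\le W_i(Z)+1-c+\lambda u_i+\eta\sum_{\text{tokens}}w_i(v)\pi-\rho\eta k_i. \tag{10}$$

*Firm and free machines.* For firm $i$, the number $c-\lambda u_i$ is a multiple of $\mu$. So (B4) and Lemma 2.1(2) give $W_i(Z)\le c-\lambda u_i$. A firm machine owns no tokens, and $y\ge0$ on it. Hence (10) gives $N_i(y^*)\le1\le N_i(x)+3c$.

For free $i$, (8) and (L4) give $N_i(y^*)\le2c+N_i(x)+\lambda/2\le N_i(x)+3c\le1$.

In both cases $V_i(b)=0$, so in the same way $V_i(y^*)\le V_i(x)+3c$. By (4), $M_i(y^*)\le1-5c$. By (9), the load is at most $2-5c$.

*Soft machines.* By (8), (B2) and (L4),
$$N_i(y^*)\le2c+\frac{49}\gamma\cdot\frac\gamma{100}+\frac{2\gamma}{100}+\frac\lambda2\le1.$$
By (B5) and (1), $W_i(Z)\le c-\lambda u_i+6\mu$. By (Q2), $i$ owns at most one leftover token, of weight at most $a$. Removing negative entries costs at most $\mu$, and the big edges contribute $a\eta k_i$ to $M_i$. So (10) gives
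$$M_i(y^*)\le1+7\mu+a\eta-(\rho-a)\eta k_i. \tag{11}$$

If $k_i\ge1$, then $(\rho-2a)\eta=\gamma\eta/2=12\mu$ gives $M_i(y^*)\le1-5\mu$, and the load is at most $2-5\mu$.

If $k_i=0$, then $M_i(y^*)\le1+\eta$ and we may take $P=1-\gamma/4$. The load is at most $2+\eta-\gamma/4\le2-\mu$. ∎

**Lemma 3.6** *Each job $j$ is scheduled with probability at least $1-\epsilon$.*

**Proof:** *The total of $j$ in $y$.* There are three contributions.

- By (B3), $j$ has total at least $c$ in $Z$, counting the edge at $*$. Each unit $\mu$ on that edge becomes a token, whose execution supplies $\eta\ge\mu$.
- The base contributes $(1-c)(1-s_j)$.
- If $s_j>0$, then by (L1) and (Q2) the root and the nodes with source $j$ contribute at least $ts_j-\eta$. This is at least $(1-c)s_j$, because $\lambda s_j/2\ge\lambda L/2=\eta$. If $s_j=0$, they contribute zero.

All other executions preserve the total, except those at depth $D$. Hence $\sum_iy_{ij}\ge1-Y_j$, where $Y_j$ is the mass of $j$ discarded at depth $D$. By (Q1) and (L3), $\mathbb EY_j\le\epsilon/2$.

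*The loss on bad machines.* By (8), job $j$ loses at most $U_i=b_{ij}+\hat A_{ij}$ on a bad machine $i$. This quantity is correlated with the event that $i$ is bad, so we need both parts of (Q3).

For the resources $h_i$, $N_i(A)$ and $V_i(A)$, take $\beta=\Delta=\lambda/4$. These have $\bar R\le1$, so $(1+\beta)\bar R+\Delta\le\bar R+\lambda/2$.

For the resource $S_e$ with $b_e>0$, take $\beta=\gamma c/200$ and $\Delta=c\ell/2$. By (L4), (B2) and (B1),
$$(1+\beta)\bar S_e+\Delta-(1-c)b_e\le\Big(\Big(\beta+\frac\lambda2\Big)\frac{49}\gamma+\frac c2\Big)x'_e\le(c-4\lambda)x'_e\le Z_e.$$
By (8), this gives $-y_e\le\hat S_e-(1+\beta)\bar S_e-\Delta$.

In both cases, with $\kappa$ as in (Q3), substituting the parameters gives
$$\kappa\ge\kappa\Delta\ge\frac{\gamma^7}{10^{12}D\lambda}=\frac{CD}{10^{12}}\ge1.$$
Put $\Xi_R=\exp\big(\kappa(\hat R-(1+\beta)\bar R-\Delta)\big)$. Since $\kappa\ge1$, the quantity $e^{\kappa s}$ bounds both $\max(s,0)$ and the indicator of $s>0$. So
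$$\mathbf 1[i\text{ bad}]\le\Xi_{h_i}+\Xi_{N_i}+\Xi_{V_i}+\frac1\mu\sum_{e\text{ at }i:\ b_e>0}w_e\,\Xi_{S_e},$$
where the first term is omitted for free machines. The weights in the last sum total at most $W_i(x')/\ell\le1/\mu$.

Apply (Q3) with $R'(v)=A^v_{ij}$, for which $\bar R'\le2x_{ij}$. This gives
$$\mathbb E[U_i\,\Xi_R]\le(b_{ij}+4x_{ij})\,e^{-CD/10^{12}}.$$
Summing over machines,
$$\mathbb E\sum_iU_i\,\mathbf 1[i\text{ bad}]\le20\mu^{-2}e^{-CD/10^{12}}\le\epsilon/2.$$
The last step holds for large $C$, because $\ln(1/\epsilon)\le D$ and $\ln(1/\mu)=O(\log(CD))$.

Step 6 therefore schedules $j$ with probability $\mathbb E\min(1,\sum_iy^*_{ij})\ge1-\epsilon$. ∎

The tree has $n^{O(D)}$ nodes, and $\mu=\gamma^{22}/(24C^3D^6)$. Lemmas 3.4–3.6 now give the main result.

**Theorem 3.7** *Let $0<\gamma\le1/4$ and $0<\epsilon\le1/2$. Given an instance and a target $T$, of total encoding length $s$, the algorithm runs in time $s^{O(\gamma^{-1}\log(1/\epsilon))}$. It either reports correctly that no $\gamma$-separated schedule exists, or outputs a random partial schedule such that:*

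- *the makespan is at most $\big(2-\Omega(\gamma^{28}/\log^6(1/\epsilon))\big)T$ with probability 1;*
- *each job is scheduled with probability at least $1-\epsilon$.*

**Corollary 3.8** *Suppose that some optimal schedule is $\gamma$-separated for $T=\mathrm{OPT}$. Then a schedule of all jobs with makespan at most $\big(2-\Omega(\gamma^{28}/\log^6n)\big)\mathrm{OPT}$ can be found in expected time $s^{O(\gamma^{-1}\log n)}$. In particular, this holds if no processing time lies in $\big((1/2-\gamma)\mathrm{OPT},\ \mathrm{OPT}/2\big]$.*

**Proof:** Scale the processing times to integers and take $\epsilon=1/(2n)$. A schedule that is $\gamma$-separated for $T$ remains so for larger $T$. Step 1 is deterministic, so bisection finds an integer $T\le\mathrm{OPT}$ at which it succeeds. Each run then schedules all jobs with probability at least $1/2$, and we repeat until this happens.

For the last claim, if two jobs longer than $(1/2-\gamma)\mathrm{OPT}$ share a machine in an optimal schedule, then the shorter one lies in the stated interval. ∎

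### 3.6. The remaining case

The margin in (11) is $\rho-2a$. One term $a$ pays for the long job, and the other pays for the leftover token. Lemma 3.3 needs $\rho<1$, so the argument needs $a<1/2$.

When two jobs of length $T/2$ may share a machine, the cap on lengths must be at least $1/2$, and the margin disappears. Whether Theorem 3.7 holds for all instances remains open.
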